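# Distribution Regression in Duration Analysis under Arbitrary Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Summary.** This article proves a functional central limit theorem for the coefficients of a distribution regression model when duration and censoring times are independent only conditionally on covariates. The covariates are bounded and the link is smooth with a light left tail, as in the logit, probit and complementary log-log specifications. The only further condition is that the covariates have full rank among individuals whose censoring time reaches the horizon of the analysis. This condition is also necessary for identification throughout the model. The censoring distribution needs no model, smoothness or positivity. Durations may be discrete, continuous or mixed, and the coefficients need not be smooth in time or bounded near the origin. If reversed hazard ratios are also bounded, a corrected estimator attains the semiparametric efficiency bound. A multiplier bootstrap is justified for both estimators.

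## 1. Introduction

Distribution regression (Foresi and Peracchi, 1995; Chernozhukov et al., 2013) lets the effect of covariates on a duration distribution change freely over time. Two kinds of methods are available when durations are censored.

The first kind reweights the observations. Delgado, García-Suaza and Sant'Anna (2022), henceforth DGS, use Kaplan–Meier weights and the theory of Stute (1996). Their functional central limit theorem requires that duration and censoring be independent, and that covariates do not predict censoring given the duration. It also requires a support condition, two tail moment conditions and a bounded, uniformly continuous conditional density. Other weighting methods admit covariate-dependent censoring (Scheike et al., 2008; Martinussen and Scheike, 2023; Sandqvist, 2024). They rely on positivity and on a model or a convergence rate for the censoring distribution.

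The second kind works with risk sets. The closest result is that of Peng and Huang (2007), who obtain weak convergence for the complementary log-log link without a censoring model. Their theory concerns continuous durations and regular coefficient paths. Pham et al. (2023) balance covariates across risk sets to estimate survival curves in discrete time, under an overlap condition. Baer (2026) treats ties in the Cox model, where slopes are constant, and proves efficiency when there are finitely many mass points.

This article shows that, for bounded covariates and the usual links, the condition that identifies the coefficients already delivers a functional central limit theorem under conditionally independent censoring. The censoring time may even be an arbitrary function of the covariates. The support, tail and density conditions of DGS are not needed. Under one additional condition we attain the efficiency bound, so that the limiting covariance is never larger than that of DGS when censoring is continuous and fully independent.

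The difficulty lies near the origin. Inference at time $t$ must account for the hazard at all earlier times, where the coefficients may diverge in any direction. We show that, after discarding a vanishing fraction of covariate values, the hazard is smooth in the covariates up to a negligible error. Weights that balance a small trigonometric basis then remove the bias, although they converge at no guaranteed rate.

Several ingredients are borrowed. We use the least squares hazard estimator of Aalen (1980), series logit weights as in Hirano et al. (2003), and balancing as in Athey et al. (2018), Hirshberg and Wager (2021) and Pham et al. (2023). Choosing a target population that keeps weights bounded follows Li et al. (2018). The efficiency correction adapts ideas of Chamberlain (1987) and Carrasco and Florens (2000).

Section 2 presents the model, Section 3 the estimators, and Section 4 the asymptotic results. Section 5 describes their use for inference, and the Appendix contains the proofs. All results are asymptotic at a fixed distribution. The tuning sequences are chosen to make the proofs simple, and finite sample performance is not studied.

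## 2. Distribution Regression with Conditionally Independent Censoring

Let $T\ge0$ be a duration, $C\in[0,\infty]$ a censoring time, and $X\in\mathbb R^p$ a covariate vector whose first coordinate is one. We observe $n$ iid copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. Fix $\tau<\infty$ with $P(T\le\tau)>0$, and let $\mathcal T=\{t\le\tau:P(T\le t)>0\}$. The model is

$$P(T\le t\mid X)=\Lambda(X'\theta_0(t))\quad\text{a.s., for }t\in\mathcal T.\tag{2.1}$$

Write $\ell=-\log(1-\Lambda)$.

**Assumption 1.** $T$ and $C$ are independent given $X$.

**Assumption 2.** Model (2.1) holds and $X$ is bounded. The known link $\Lambda:\mathbb R\to(-\infty,1)$ is infinitely differentiable, with $\Lambda'>0$ and $\Lambda(\infty)=1$. Each derivative of $\ell$ is bounded on $(-\infty,0]$, and $\limsup_{v\to-\infty}|v|^k\ell(v)\le0$ for every $k$.

**Assumption 3.** $E[1\{C\ge\tau\}XX']$ is nonsingular.

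Assumption 2 covers the logit, probit and complementary log-log links, and Aalen's link $\ell(v)=v$. Assumption 3 allows $P(C\ge\tau\mid X)=0$ on most of the covariate space.

**Remark 1.** Assumption 1 and the identifying conditions of DGS are not nested. Both hold when $C$ is independent of $(T,X)$. In that case Assumption 3 only asks that $P(C\ge\tau)>0$ and that $E[XX']$ be nonsingular. Our link condition is stronger than theirs and excludes, for example, the Cauchy link. Our estimator at $t$ also uses (2.1) before $t$, whereas theirs uses it only at $t$.

Let $F(t|x)=\Lambda(x'\theta_0(t))$ for $t\in\mathcal T$, and $F(t|x)=0$ for earlier $t$. There is a bounded set $\mathcal X$ of probability one on which $F(\cdot|x)$ is nondecreasing and right-continuous, and $F(\tau|x)$ is bounded away from one. Define

$$R(s)=1\{Y\ge s\},\quad N(s)=\delta1\{Y\le s\},\quad r(s,x)=E[R(s)\mid X=x],$$

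$$H(t,x)=-\log\{1-F(t|x)\},\quad A(ds,x)=\frac{F(ds|x)}{1-F(s-|x)},\quad a(s,x)=A(\{s\},x).$$

Then $H(ds,x)=A(ds,x)+g(a(s,x))$, where $g(a)=-\log(1-a)-a$ contributes only at atoms. Put

$$M(ds)=\frac{N(ds)-R(s)A(ds,X)}{1-a(s,X)},\qquad \Gamma(ds,x)=\frac{A(ds,x)}{1-a(s,x)}.$$

The process $M$ is a martingale with predictable variation $R\,d\Gamma$ (Andersen et al., 1993), and its total variation on $[0,\tau]$ is bounded. Integrals written $\int_0^t$ include both endpoints.

For $s\le u\le\tau$, let $W^u(s,x)=r(u,x)/r(s,x)\in[0,1]$, with $0/0=0$. For bounded $f$ and $t\le u$,

$$E\Big[f(X)\int_0^tW^u(s,X)R(s)H(ds,X)\Big]=E[R(u)f(X)H(t,X)].\tag{2.2}$$

For continuous durations the left side is a weighted count of observed exits. By (2.1), the right side depends on the path $\theta_0$ only through $\theta_0(t)$.

## 3. The Balanced Distribution Regression

Let $I_0$ consist of the first $n_0=\lfloor n^{3/4}\rfloor$ observations, $I_1$ of the next $n_0$, and $I_2$ of the remaining $n_2$. Averages over $I_1$, $I_2$ and the whole sample are denoted by $\mathbb P_1$, $\mathbb P_2$ and $\mathbb P_n$. Ties in the choices below are resolved by a fixed measurable rule.

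**Algorithm 1.**

*Step 1 (strata).* Using $I_0$, choose linear subspaces $V_1,V_2,\dots$ successively. At each stage take a subspace of least dimension that contains at least $n_0/\log n$ of the $X_i$ not yet covered. Stop when this is impossible. At most $\log n$ subspaces are chosen.

*Step 2 (trimming).* A slab of $V_l$ is a set $\{x\in V_l:|v'x|<1/\log n\}$, where $v\in V_l$ is a unit vector. Let $s_l$ be the first $t\le\tau$ at which no slab contains

$$\{X_i\in V_l:\ i\in I_0,\ N_i(t)=1\},$$

with $s_l=\infty$ if there is no such $t$. Choose a slab that contains this set for all $t\le\tau$ with $t<s_l$. Let $B_l$ be $V_l$ minus this slab and minus $V_1,\dots,V_{l-1}$. Put $B=\bigcup_lB_l$.

*Step 3 (basis).* Let $b(x)\in\mathbb R^d$ collect the functions

$$1_{B_l}(x)\cos(\lambda'x/\log n),\qquad 1_{B_l}(x)\sin(\lambda'x/\log n),$$

for all $l$ and all $\lambda\in\mathbb Z^p$ with $|\lambda|_\infty\le n^{1/(100p)}$. Thus $d=O(n^{0.01}\log n)$.

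*Step 4 (weights).* For $s\le u$, let $\hat\alpha$ maximize

$$\mathbb P_1\big[R(s)\{R(u)b'\alpha-\log(1+e^{b'\alpha})\}\big]-n^{-8}|\alpha|^2/2,$$

and set $w^u(s,x)=1_B(x)/(1+e^{-b(x)'\hat\alpha})$. Then define

$$\Sigma_s=\mathbb P_2[R(s)bb']+n^{-4}I,\qquad D_s^u=\mathbb P_1[R(u)b]-\mathbb P_2[R(s)w^ub],$$

$$\omega^u(s,x)=w^u(s,x)+b(x)'\Sigma_s^{-1}D_s^u.$$

*Step 5 (moments).* Let $\hat a_s(x)=b(x)'\Sigma_s^{-1}\mathbb P_2[b\,\Delta N(s)]$. Let $g_n$ be a smooth function supported in $[-1,1]$ and equal to $g$ on $[0,1-1/\log n]$, whose first three derivatives are bounded by a power of $\log n$. For $t\le u$, put

$$\hat L^u(t,f)=\sum_{s\le t}\mathbb P_2\Big[R(s)\,\omega^uf\,\big\{\Delta N(s)+g_n(\hat a_s)+g_n'(\hat a_s)(\Delta N(s)-\hat a_s)\big\}\Big].$$

Only observed exit times contribute to this sum. It estimates $L^u(t,f)=\mathbb P_1[R(u)1_Bf\,H(t,X)]$.

*Step 6 (coefficients).* Let $\hat\theta(t)$ solve

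$$\Psi_n(\theta):=\mathbb P_1[R(\tau)1_BX\ell(X'\theta)]=\hat L^\tau(t,x),$$

where $x$ stands for the vector of coordinate functions.

The map $\Psi_n$ is the gradient of a convex function. Its Jacobian is $J_n(\theta)=\mathbb P_1[R(\tau)1_B\ell'(X'\theta)XX']$.

The second estimator exploits (2.2) at other horizons $u$ and for other functions $f$.

**Algorithm 2.**

*Step 1 (horizons and instruments).* Let $m=\lfloor\log n\rfloor$. Put $u_j=Y_j$ if $N_j(\tau)=1$, and $u_j=\tau$ otherwise. Let $f_1,f_2,\dots$ enumerate the functions $\cos(\lambda'x)$ and $\sin(\lambda'x)$, $\lambda\in\mathbb Q^p$, so that $f_k$ has $|\lambda|\le k$.

Choose $\kappa_n\to\infty$ so slowly that $\ell'$, $1/\ell'$ and $|\ell''|$ are at most $\log n$ on $[-\kappa_n^2,\kappa_n^2]$ for large $n$. Put $\varpi(\theta)=\min\{1,(\kappa_n-|\theta|)_+\}$.

*Step 2 (residual moments).* For $j,k\le m$, define

$$\hat U_{jk}=\varpi(\hat\theta(u_j))\big\{\hat L^{u_j}(u_j,f_k)-\mathbb P_1[R(u_j)1_Bf_k\,\ell(X'\hat\theta(u_j))]\big\},$$

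$$z_{jk}(s,x;\theta)=\varpi(\theta)1\{s\le u_j\}\big\{f_k(x)w^{u_j}(s,x)-\rho_{jk}(\theta)'J_n(\theta)^{-1}x\,w^\tau(s,x)\big\},$$

where $\rho_{jk}(\theta)=\mathbb P_1[R(u_j)1_Bf_k\ell'(X'\theta)X]$. Let $\hat U$ and $\hat z$ stack the $\hat U_{jk}$ and the $z_{jk}(\cdot\,;\hat\theta(u_j))$. An entry is zero if $\hat\theta(u_j)$ does not exist.

*Step 3 (correction).* With $\hat\varepsilon(s)=R(s)\{1+g_n'(\hat a_s)\}\{\Delta N(s)-\hat a_s\}$, put

$$\hat S=\sum_{s\le\tau}\mathbb P_2[\hat z\hat z'\hat\varepsilon^2],\quad \hat S_X(t)=\sum_{s\le t}\mathbb P_2[Xw^\tau\hat z'\hat\varepsilon^2],\quad \hat G(t)=\hat S_X(t)(\hat S+I/m)^{-1},$$

$$\tilde\theta(t)=\hat\theta(t)-J_n(\hat\theta(t))^{-1}\hat G(t)\hat U.$$

## 4. Asymptotic Theory

Fix any $t_0\in\mathcal T$ and let $\mathcal T_0=[t_0,\tau]$. Define

$$\xi(t)=X\int_0^tW^\tau(s,X)M(ds),\qquad J(t)=E[R(\tau)\ell'(X'\theta_0(t))XX'].$$

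**Theorem 1.** (a) *Under Assumptions 1–3, $\hat\theta$ exists and is unique on $\mathcal T_0$ with probability tending to one, and*

$$\sup_{t\in\mathcal T_0}\big|\hat\theta(t)-\theta_0(t)-J(t)^{-1}\mathbb P_n\xi(t)\big|=o_p(n^{-1/2}).$$

*The process $\sqrt n(\hat\theta-\theta_0)$ converges weakly in $\ell^\infty(\mathcal T_0)^p$ to a tight centered Gaussian process $\mathbb Z$ with covariance*

$$\Omega(t,t')=J(t)^{-1}E\Big[XX'\int_0^{t\wedge t'}\frac{r(\tau,X)^2}{r(s,X)}\Gamma(ds,X)\Big]J(t')^{-1}.$$

(b) *Fix a link as in Assumption 2 and a law of $(X,C)$, with $X$ bounded, that violates Assumption 3. There are two distributions with this law of $(X,C)$ that satisfy Assumptions 1–2, generate the same law of $(Y,\delta,X)$, and have different values of $\theta_0(\tau)$.*

To discuss efficiency, we need to perturb $\theta_0$ without violating the monotonicity of $F(\cdot|x)$. The next condition makes this possible.

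**Assumption 4.** For each $t\in\mathcal T$, $\inf_{x\in\mathcal X}F(t|x)>0$. There is $c>0$ such that, as measures on $\mathcal T$,

$$\frac{F(dt|x)}{F(t|x)}\ge c\,\frac{F(dt|\tilde x)}{F(t|\tilde x)}\quad\text{for all }x,\tilde x\in\mathcal X.$$

For the logit, probit and complementary log-log links, this holds whenever the increments $x'\{\theta_0(t)-\theta_0(s)\}$ have uniformly bounded ratios across $x$. The reason is that $\Lambda'/\Lambda$ is of order $1$ or $1+|v|$ in the left tail. Constant slopes with any baseline are included. So are Weibull models whose shape is linear in $x$ and bounded away from zero.

Let $\nu(ds)=P(\delta=1,Y\in ds)$ and $Q(ds,dx)=r(s,x)\Gamma(ds,x)P_X(dx)$, for $s\le\tau$. The space $\mathcal H=\{\int_0^\tau q\,dM:q\in L^2(Q)\}$ is isometric to $L^2(Q)$. A *direction* is a function $h(t)=\int_{[t_1,t]}\dot h\,d\nu$, where $t_1\in\mathcal T$ and $\dot h$ is bounded and $\mathbb R^p$-valued. Put

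$$\dot H_h(t,x)=\ell'(x'\theta_0(t))\,x'h(t),\qquad q_h=\frac{d\dot H_h}{d\Gamma},\qquad \sigma_h=\int_0^\tau q_h\,dM,$$

with $\dot H_h=0$ before $t_1$. Lemma A.6 shows that $\sigma_h$ is the score of the submodel $\theta_0+\epsilon h$. Let $\mathcal S$ be the closure of these scores, and $\Pi$ the orthogonal projection on $\mathcal S$.

**Theorem 2.** *Let Assumptions 1–4 hold.*

(a) *For each $t\in\mathcal T_0$, $\tilde\theta(t)=\theta_0(t)+J(t)^{-1}\mathbb P_n\Pi\xi(t)+o_p(n^{-1/2})$. The process $\sqrt n(\tilde\theta-\theta_0)$ converges weakly in $\ell^\infty(\mathcal T_0)^p$ to a tight centered Gaussian process $\mathbb Z_*$. Its covariance $\Omega_*$ is that of $J^{-1}\Pi\xi$, and*

$$v'\Omega_*(t,t)v=\sup_h\frac{\{v'h(t)\}^2}{E\sigma_h^2}\quad\text{for all }v\in\mathbb R^p.$$

(b) *The estimator $\tilde\theta$ is regular along the submodels $\theta_0+\epsilon h$. The tight limit of any estimator that is regular along them is distributed as $\mathbb Z_*$ plus independent noise. This remains true if the law of $(X,C)$ is known.*

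**Corollary 1.** *Suppose also that $C$ is continuous and independent of $(T,X)$, and that the conditions for asymptotic normality in DGS hold. At any finite set of points of $\mathcal T_0$, the limiting covariance matrix of their estimator minus that of $\tilde\theta$ is positive semidefinite.*

**Remark 2.** The difference can be arbitrarily large. Let $X=(1,\pm1)'$ with equal probabilities, and let $T$ and $C$ be exponential with rates $1$ and $c$, all independent. The slope variance in DGS is at least a constant times $\int_t^\infty e^{(c-1)y}dy$. It diverges as $c\uparrow1$, and their moment condition fails for $c\ge1$. Both $\Omega$ and $\Omega_*$ stay bounded for bounded $c$.

For inference we use multipliers in the spirit of Lin et al. (1993). Let the $V_{is}$ be independent standard normal variables, independent of the data, and put

$$\mathbb Z_n^\circ(t)=\frac{J_n(\hat\theta(t))^{-1}}{\sqrt{n_2}}\sum_{i\in I_2}\sum_{s\le\tau}V_{is}\,\hat\varepsilon_i(s)\big\{1\{s\le t\}X_iw^\tau(s,X_i)-\hat G(t)\hat z(s,X_i)\big\}.$$

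**Theorem 3.** *Under Assumptions 1–4, $\mathbb Z_n^\circ$ converges weakly to $\mathbb Z_*$ in $\ell^\infty(\mathcal T_0)^p$, conditionally on the data, in probability. With $\hat G$ replaced by zero, it converges in the same sense to $\mathbb Z$ under Assumptions 1–3.*

## 5. Applications

We describe the procedures for $\hat\theta$, under Assumptions 1–3. The same statements hold for $\tilde\theta$ and $\mathbb Z_*$ when Assumption 4 is added.

### 5.1. Testing restrictions on the coefficients

Let $\mathcal D$ be a bounded linear map from $\ell^\infty(\mathcal T_0)^p$ to a normed space, and consider the hypothesis $\mathcal D\theta_0=0$. For instance, $\mathcal D$ may return the slopes minus their values at $\tau$, in which case the hypothesis is that slopes are constant. Reject when $\sqrt n\|\mathcal D\hat\theta\|$ exceeds the conditional $(1-\alpha)$-quantile of $\|\mathcal D\mathbb Z_n^\circ\|$. If $\mathcal D\mathbb Z$ is not identically zero, Theorems 1 and 3 give asymptotic level $\alpha$ and consistency.

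### 5.2. Conditional distributions and marginal effects

By the delta method, $\sqrt n\{\Lambda(x'\hat\theta(t))-F(t|x)\}$ converges to $\Lambda'(x'\theta_0(t))x'\mathbb Z(t)$ in $\ell^\infty(\mathcal T_0\times\mathcal X)$.

The average marginal effect of DGS is the vector of slopes times $E[\Lambda'(X'\theta_0(t))]$. Its plug-in estimator also has a Gaussian limit on $\mathcal T_0$, because the functions $\Lambda'(x'\theta)$ with bounded $\theta$ form a Donsker class. The contributions of coefficient estimation and of averaging over $X$ are asymptotically independent, since elements of $\mathcal H$ have mean zero given $X$.

## Appendix: Proofs

Assumptions 1–3 hold throughout, except in the proof of Theorem 1(b). The letters $K$ and $c$ denote positive constants. We write $U_n\lesssim v_n$ if $U_n=O_p(n^\epsilon v_n)$ for every $\epsilon>0$. The symbol $P$ integrates over a new observation with estimated objects held fixed, and $\|\cdot\|$ is the $L^2(P)$ norm. Put $\mathbb G=\sqrt{n_2}(\mathbb P_2-P)$. VW refers to van der Vaart and Wellner (1996).

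We use three standard tools.

**(i)** Suppose a class with envelope $\mathsf E$ has uniform $L^2$ covering numbers at most $(K/\epsilon)^{Kd}$, relative to the norm of $\mathsf E$. The expected supremum of its centered averages over $k$ observations is then at most $K(d\,P\mathsf E^2/k)^{1/2}$ (VW, Theorem 2.14.1). This covers VC-subgraph classes of index $O(d)$, their products and their Lipschitz transforms. It also holds for sampling without replacement (VW, Proposition A.1.9). A process with bounded total variation is a difference of monotone processes, so it is Donsker and the bound holds with $d=1$.

**(ii)** By Lenglart's inequality, an increasing process is $\lesssim v_n$ if its compensator is. A martingale is uniformly $\lesssim v_n$ if its predictable variation is $\lesssim v_n^2$. Our filtration contains $I_0$, $I_1$ and all covariates from the outset. Thus $\Sigma_s$ and $\omega^u$ are predictable.

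**(iii)** Suppose $J_n\ge\gamma I$ on the unit ball around $\theta_1$, and $|y-\Psi_n(\theta_1)|<\gamma$. By convexity, $\Psi_n(\theta)=y$ has a unique solution, and it lies within $|y-\Psi_n(\theta_1)|/\gamma$ of $\theta_1$.

Below, $u$ ranges over $\tau,u_1,\dots,u_m$, and $f$ over the coordinate functions and $f_1,\dots,f_m$. Bounds written with $\lesssim$ are uniform over these choices, because a union bound in Markov's or Lenglart's inequality costs only a power of $\log n$.

Fix $t_1\in\mathcal T$. Monotonicity of $x'\theta_0(\cdot)$ at $p$ independent points shows that $\theta_0$ is bounded on $[t_1,\tau]$. For $t_1\le s<t\le\tau$, Assumption 3 gives

$$\nu(s,t]\ge E[1\{C\ge\tau\}\{F(t|X)-F(s|X)\}]\ge c|\theta_0(t)-\theta_0(s)|.\tag{A.1}$$

Also $\nu[0,t]>0$ for $t\in\mathcal T$. Otherwise $X'\theta_0(t)$ would equal a zero of $\Lambda$ on $\{C\ge\tau\}$, and hence everywhere by Assumption 3, contradicting $t\in\mathcal T$. It follows that

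$$\Gamma(\cdot,x)\le K\nu\ \text{ on }[t_1,\tau],\tag{A.2}$$

where $K$ depends on $t_1$ but not on $x$. In particular $\Gamma(\cdot,x)\ll\nu$ on $[0,\tau]$.

### A.1. Trimming and approximation

Let $\theta_l(t)$ be the orthogonal projection of $\theta_0(t)$ on $V_l$.

**Lemma A.1.**

(a) $P(X\notin B)\to_p0$.

(b) $\sum_lP(N(\tau)=1,\,Y<s_l,\,X\in B_l)\lesssim n^{-3/4}$.

(c) *Uniformly over $l$ with $s_l\le\tau$, the supremum norm and total variation of $\theta_l$ on $[s_l,\tau]$ are $\lesssim1$.*

*Proof.* (a) Define *essential* subspaces by induction on dimension. Let $V^\circ$ be $V$ minus all essential subspaces of smaller dimension, and call $V$ essential if $P(X\in V^\circ)>0$.

A proper subspace $V'$ of $V$ meets $V^\circ$ in a null set. Indeed, the intersection is empty if $V'$ is essential, and is contained in $(V')^\circ$ otherwise. So the sets $V^\circ$, for essential $V$, are almost surely disjoint. They are therefore countable in number, and their union has probability one.

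Fix an essential $V$. Almost surely, any $\dim V$ sample points in $V^\circ$ are linearly independent. A subspace that does not contain $V$ thus covers fewer than $p$ of them. With probability tending to one, $V$ therefore retains at least

$$n_0P(X\in V^\circ)/2-p\log n\ \ge\ n_0/\log n$$

uncovered points until a subspace containing $V$ is chosen. Such a subspace must be chosen, and it equals $V$ by minimality of dimension.

Subspaces chosen earlier meet $V^\circ$ in null sets. By compactness of the unit sphere of $V$,

$$\sup_vP(X\in V^\circ,\ |v'X|\le1/\log n)\to0.$$

Hence $P(X\in V^\circ\setminus B)\to_p0$. Summing over $V$ proves (a).

(b) The events $\{N(\tau)=1,\ Y<t,\ X\in V,\ |v'X|\ge\gamma\}$, indexed by $(t,V,v,\gamma)$, form a VC class. By the $\epsilon$-net theorem (Haussler and Welzl, 1987), those containing no observation of $I_0$ have probability $O_p(\log n/n_0)$, uniformly. Each of the at most $\log n$ events in (b) is contained in such an event.

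(c) We have $P(T\le\tau,\ F(T|X)\le n^{-2})\le n^{-2}$. So, with probability tending to one, every $i\in I_0$ with $N_i(\tau)=1$ has $F(Y_i|X_i)>n^{-2}$. The tail condition on $\ell$ then gives

$$-n^{o(1)}\le X_i'\theta_0(t)\le K\quad\text{for }Y_i\le t\le\tau.$$

The covariates in $V_l$ with an exit by $s_l$ span $V_l$. Choose among them a basis $x_1,x_2,\dots$ of maximal volume. By Cramer's rule, each of them has coefficients in $[-1,1]$ in this basis. As no slab contains them all, $|v|\le\log n\sum_k|x_k'v|$ for every $v\in V_l$. Apply this to $\theta_l(t)$ and to its increments. Each $x_k'\theta_l(t)=x_k'\theta_0(t)$ is monotone and bounded by $n^{o(1)}$ on $[s_l,\tau]$, which proves (c). ∎

We need one fact about the basis. Let $\phi$ be smooth, with derivatives of each fixed order $\lesssim1$ on bounded sets. Multiply it by a fixed smooth cutoff equal to one on $\mathcal X$, and expand the product with period $2\pi\log n$. The Fourier coefficients are $\lesssim(1+|\lambda|)^{-k}$ for every $k$. Hence there is $\beta$ with

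$$\sup_{\mathcal X}|1_{B_l}\phi-b'\beta|\lesssim n^{-2},\qquad|\beta|\lesssim1.\tag{A.3}$$

This holds uniformly over families with common derivative bounds.

**Lemma A.2.** *There are decompositions, depending only on $I_0$ and $f$,*

$$1_Bf(x)H(ds,x)=b(x)'\beta_s\,\mu(ds)+e(ds,x),\qquad 1_Ba(s,x)=b(x)'\alpha_s+e_0(s,x),$$

*in which $\mu[0,\tau]$, $\sup_s|\beta_s|$, $\sup_{s,x}|b(x)'\beta_s|$, $\sum_s|\alpha_s|$ and $\sup|e_0|$ are $\lesssim1$. The variable*

$$\bar e=\int_0^\tau R(s)|e|(ds,X)+\sum_{s\le\tau}R(s)|e_0(s,X)|$$

*satisfies $\mathbb P_1\bar e+\mathbb P_2\bar e\lesssim n^{-3/4}$.*

*Proof.* Let $\tilde\ell$ be bounded, with bounded derivatives of all orders, and equal to $\ell$ on the range of $x'\theta_0(t)$. Assumption 2 permits this. On $B_l$, put $H^\circ(t,x)=\tilde\ell(x'\theta_l(t))1\{t\ge s_l\}$.

Then $H-H^\circ=H1\{t<s_l\}$ on $B_l$. Its total variation on $[0,\tau]$, weighted by $R$, is at most

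$$2\int_0^\tau1\{s<s_l\}R\,dH\ \le\ K\int_0^\tau1\{s<s_l\}R\,dA.$$

By Lemma A.1(b), its expectation over $X\in B$ is $\lesssim n^{-3/4}$.

Let $\mu$ be the sum, over $l$ with $s_l\le\tau$, of a unit mass at $s_l$ and the variation measure of $\theta_l$ on $(s_l,\tau]$. For $s>s_l$, the chain rule shows that $H^\circ(ds,x)$ has $\mu$-density

$$x'\frac{d\theta_l}{d\mu}(s)\int_0^1\tilde\ell'\big(x'\theta_l(s-)+y\,x'\Delta\theta_l(s)\big)dy.$$

At $s_l$ the density is $\tilde\ell(x'\theta_l(s_l))/\mu\{s_l\}$. By Lemma A.1(c), all fixed-order derivatives in $x$ of these densities are $\lesssim1$. The same is true of their products with $f$. Apply (A.3), and absorb the approximation error into $e$.

For the second decomposition, note that $a=1-e^{-\Delta H}$ differs from $1-e^{-\Delta H^\circ}$ by at most $K|\Delta(H-H^\circ)|$. Apply (A.3) to $(1-e^{-\Delta H^\circ})/\mu\{s\}$ at each atom of $\mu$. This gives $P\bar e\lesssim n^{-3/4}$, and Markov's inequality completes the proof. ∎

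### A.2. The weights

The first-order condition in Step 4, and comparison with $\alpha=0$, give

$$\big|\mathbb P_1[R(u)b]-\mathbb P_1[R(s)w^ub]\big|=n^{-8}|\hat\alpha|\le2n^{-4}.\tag{A.4}$$

**Lemma A.3.** (a) *Uniformly in $s\le u$,*

$$\mathbb P_2[R(s)(\omega^u-w^u)^2]\lesssim n^{-0.73},\qquad\max_{i\in I_2}R_i(s)|\omega^u(s,X_i)|\lesssim n^{0.135},$$

$$\big|\mathbb P_2[R(s)\omega^ub]-\mathbb P_1[R(u)b]\big|\lesssim n^{-2}.$$

(b) *For $u=\tau$, or $u=u_j$ with $j$ fixed, $\int1\{s\le u\}(w^u-W^u)^2dQ\to_p0$.*

*Proof.* (a) Condition on $I_0$ and on the unordered sample $I_1\cup I_2$. Let $\bar{\mathbb P}$ be its empirical measure and $\bar n$ its size. Put

$$\bar\Sigma_s=\bar{\mathbb P}[R(s)bb']+n^{-4}I,\qquad \mathsf E_i^2=b(X_i)'\bar\Sigma_{Y_i}^{-1}b(X_i).$$

We use the determinant argument of Lai and Wei (1982). Order the observations by decreasing $Y_i$, write $b_i=b(X_i)$, and let $T_i=n^{-4}I+\bar n^{-1}\sum_{k\le i}b_kb_k'$. Since $\bar\Sigma_{Y_i}\ge T_i$,

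$$\mathsf E_i^2/\bar n\le1-\det T_{i-1}/\det T_i\le\log(\det T_i/\det T_{i-1}).$$

Summing gives $\bar{\mathbb P}\mathsf E^2\le Kd\log n$, and hence $\mathbb P_1\mathsf E^2=O_p(d\log n)$.

If $\beta'\bar\Sigma_s\beta=1$, then $R_i(s)|b_i'\beta|\le\mathsf E_i$, because $\bar\Sigma_s$ decreases in $s$. Therefore

$$1\le(n_0/\bar n)\mathbb P_1\mathsf E^2+\beta'\Sigma_s\beta.$$

So $\Sigma_s\ge\bar\Sigma_s/2$ for all $s$, with probability tending to one.

Apply (i) to the functions $R(s)b'\beta/(1+e^{-b'\alpha})$, where $s$ and $\alpha$ are arbitrary and $\beta'\bar\Sigma_s\beta\le1$. They have envelope $\mathsf E$. The supremum of $|\mathbb P_1-\mathbb P_2|=(\bar n/n_2)|\mathbb P_1-\bar{\mathbb P}|$ over this class is thus $O_p(d\sqrt{\log n/n_0})$. Together with (A.4) and $\Sigma_s\ge n^{-4}I$, this gives

$$\sup_{s\le u}\,(D_s^u)'\Sigma_s^{-1}D_s^u\lesssim d^2/n_0\lesssim n^{-0.73}.$$

The first claim follows directly. The second follows because the largest of $n_2$ squares is at most $n_2$ times their mean. For the third, the imbalance equals $-n^{-4}\Sigma_s^{-1}D_s^u$.

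(b) Conditioning on finitely many observations does not affect Lemma A.1(a), so we may treat $u$ as fixed. Fix also $s\le u$ and $\gamma\in(0,1/4)$, and drop them from the notation. Let $\bar W$ be $W$ truncated to $[\gamma,1-\gamma]$. Choose a smooth $w_*$ with values in that interval and $E|w_*-\bar W|\le\gamma^2$.

Let $p_w$ be the Bernoulli likelihood of $R(u)$ with success probability $w$. Applying (A.3) to the logit of $w_*$, the definition of $\hat\alpha$ gives

$$\mathbb P_1[R(s)1_B\log(p_w/p_{w_*})]\ge-o_p(1).$$

Following van de Geer (1993), put $Z=(p_w-p_{w_*})/(2p_{w_*})\in[-1/2,1/(2\gamma)]$. By concavity, the same inequality holds for $\log(1+Z)$. By (i), it also holds with $P$ in place of $\mathbb P_1$.

Now $\log(1+Z)\le Z-c(w-w_*)^2$, with $c$ an absolute constant. Also

$$E[Z\mid X,R(s)=1]=\frac{(w-w_*)(W-w_*)}{2w_*(1-w_*)}\le\frac{\gamma^2+2|w_*-\bar W|}{\gamma},$$

since $(w-\bar W)(W-\bar W)\le\gamma^2$. Hence $P[R(s)1_B(w-w_*)^2]\le3\gamma/c+o_p(1)$. As $\gamma$ is arbitrary, Lemma A.1(a) yields $P[R(s)(w-W)^2]\to_p0$.

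The weights are bounded, so Fubini's theorem gives convergence in the measure $r(s,x)\nu(ds)P_X(dx)$. The finite measure $Q$ is absolutely continuous with respect to it, which proves (b). ∎

### A.3. Expansion of the moments

**Lemma A.4.** *We have $\sum_{s\le\tau}\mathbb P_2[R(s)1_B(\hat a_s-a)^2]\lesssim n^{-3/4}$, and*

$$\sup_{t\le u}\Big|\hat L^u(t,f)-L^u(t,f)-\mathbb P_2\int_0^tw^uf\,dM\Big|\lesssim n^{-0.6}.$$

*Proof.* At time $s$, form vectors indexed by the $i\in I_2$ with $X_i\in B$ and $R_i(s)=1$. Let $\varepsilon=\Delta N(s)-a$, and let $\mathsf P_s$ have entries $b_i'\Sigma_s^{-1}b_k/n_2$. Then $0\le\mathsf P_s\le I$, its trace is at most $d$, and

$$\hat a_s-a=\mathsf P_s\varepsilon-(I-\mathsf P_s)a.$$

The individual martingales are orthogonal. So, for predictable positive semidefinite matrices $\mathsf K_s$, the compensator of $\sum_s\varepsilon'\mathsf K_s\varepsilon$ is at most $\sum_i\int(\mathsf K_s)_{ii}A(ds,X_i)$. Since $A\le H$ as measures, Lemma A.2 with $f=1$ gives

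$$\sum_i\int(\mathsf P_s)_{ii}A(ds,X_i)\lesssim d+n\mathbb P_2\bar e\lesssim n^{1/4}.\tag{A.5}$$

Thus $\sum_s|\mathsf P_s^{1/2}\varepsilon|^2\lesssim n^{1/4}$.

Applying $I-\mathsf P_s$ to the vector $(b_i'\alpha_s)_i$ gives a vector of squared norm at most $n^{-3}|\alpha_s|^2$. Lemma A.2 therefore yields

$$\sum_s|(I-\mathsf P_s)a|^2\lesssim n^{1/4}.\tag{A.6}$$

These two bounds prove the first claim.

For $y\in\{0,1\}$ and large $n$, Taylor expansion in $\hat a$ gives

$$g_n(\hat a)+g_n'(\hat a)(y-\hat a)=g(a)+g'(a)(y-a)+g''(a)(y-a)(\hat a-a)+\text{rem},$$

where $|\text{rem}|\le n^{o(1)}(\hat a-a)^2$. By the first claim and Lemma A.3(a), the remainders contribute $\lesssim n^{0.135-0.75}$ to $\hat L^u$.

Let $\mathsf Z_s$ be the predictable diagonal matrix with entries $\omega^ufg''(a)$. Its norm is $\lesssim n^{0.135}$. The third Taylor term contributes

$$n_2^{-1}\sum_{s\le t}\varepsilon'\mathsf Z_s\mathsf P_s\varepsilon-n_2^{-1}\sum_{s\le t}\varepsilon'\mathsf Z_s(I-\mathsf P_s)a.$$

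By (A.5), $\sum_s|\mathsf P_s^{1/2}\mathsf Z_s\varepsilon|^2\lesssim n^{0.27+0.25}$. The Cauchy–Schwarz inequality then bounds the first part by $\lesssim n^{-0.615}$. The second part is a martingale, and is $\lesssim n^{-0.74}$ by (A.6).

Since $1+g'(a)=1/(1-a)$, the remaining terms of $\hat L^u(t,f)$ equal

$$\mathbb P_2\int_0^tR\,\omega^uf\,dH+\mathbb P_2\int_0^t\omega^uf\,dM.$$

Insert the decomposition of Lemma A.2 into the first term and into $L^u(t,f)$, and use $R(u)\le R(s)$. By Lemma A.3(a), their difference is

$$\lesssim n^{-2}+n^{0.135}\mathbb P_2\bar e+\mathbb P_1\bar e\lesssim n^{-0.615}.$$

Finally, $\Gamma\le KH$ as measures. So the martingale $\mathbb P_2\int(\omega^u-w^u)f\,dM$ has predictable variation $\lesssim n^{-1}(n^{-0.73}+n^{0.27-0.75})$, and is itself $\lesssim n^{-0.74}$. ∎

**Proof of Theorem 1.** (a) Put $\xi_n(t)=X\int_0^tw^\tau dM$. Since $L^\tau(t,x)=\Psi_n(\theta_0(t))$, Lemma A.4 gives

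$$\hat L^\tau(t,x)-\Psi_n(\theta_0(t))=\mathbb P_2\xi_n(t)+O_p(n^{-0.59})\tag{A.7}$$

uniformly on $\mathcal T$. Doob's inequality, conditionally on $I_0\cup I_1$, and Lemma A.3(b) give

$$\sup_t|\mathbb G\{\xi_n(t)-\xi(t)\}|\to_p0.$$

The class $\{\xi(t)\}$ is Donsker by (i).

By Lemma A.1(a), $J_n(\theta)$ converges to $E[R(\tau)\ell'(X'\theta)XX']$ uniformly on compact sets, and it is uniformly Lipschitz there. The limit is positive definite, since $r(\tau,X)\ge cP(C\ge\tau\mid X)$. Tool (iii) and a Taylor expansion of (A.7) now give existence, uniqueness and the stated expansion, with $\mathbb P_2$ in place of $\mathbb P_n$. The two averages are interchangeable because $n_0/n\to0$. The covariance follows from the martingale isometry.

(b) Choose $v\ne0$ with $v'X=0$ almost surely on $\{C\ge\tau\}$. Choose $\theta_*$ with zero slopes and $\Lambda(X'\theta_*)=1/2$. Given $(X,C)$, let $T=\tau$ with probability $\Lambda(X'\theta)$, and $T=\tau+1$ otherwise. For small $\epsilon$, the choices $\theta=\theta_*$ and $\theta=\theta_*+\epsilon v$ both satisfy Assumptions 1–2, with $\mathcal T=\{\tau\}$. They give the same law of $T$ on $\{C\ge\tau\}$, and the observation is censored at $C$ elsewhere. ∎

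### A.4. Efficiency

Let $z_n$ stack the $z_{jk}(\cdot\,;\theta_0(u_j))$, and define

$$\eta_n=\int_0^\tau z_n\,dM,\qquad S_n=P\eta_n\eta_n',\qquad S_{X,n}(t)=P\xi_n(t)\eta_n',$$

$$G_n(t)=S_{X,n}(t)(S_n+I/m)^{-1},\qquad\tilde\xi_n(t)=\xi_n(t)-G_n(t)\eta_n.$$

These objects depend only on $I_0\cup I_1$. The suprema of $|z_n|$, $|\eta_n|$ and $|G_n|$ are $\lesssim1$.

**Lemma A.5.** *Uniformly in $t$,*

$$|\hat U-\mathbb P_2\eta_n|\lesssim n^{-0.6},\qquad|\hat S-S_n|+|\hat S_X(t)-S_{X,n}(t)|\lesssim n^{-3/8}.$$

*Moreover, $\hat V(t)=\sum_{s\le t}\mathbb P_2[XX'(w^\tau\hat\varepsilon)^2]$ is within $\lesssim n^{-3/8}$ of $P\xi_n(t)\xi_n(t)'$.*

*Proof.* If $\varpi$ vanishes at both $\theta_0(u_j)$ and $\hat\theta(u_j)$, all entries with index $j$ are zero. Otherwise one of these points has norm at most $\kappa_n$. On the unit ball around it, $J_n\ge(c/\log n)I$, and $J_n$ has Lipschitz constant $O(\log n)$.

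Apply (iii) at that point, with (A.7). We obtain $|\hat\theta(u_j)-\theta_0(u_j)|\lesssim n^{-1/2}$, and then, by Lemma A.4,

$$\big|\hat\theta(u_j)-\theta_0(u_j)-J_n(\theta_0(u_j))^{-1}\mathbb P_2\xi_n(u_j)\big|\lesssim n^{-0.6}.$$

Expanding $\hat U_{jk}$ and using Lemma A.4 again proves the first claim. The same bounds give $\sup|\hat z-z_n|\lesssim n^{-1/2}$.

The map $a\mapsto\{1+g_n'(a)\}(y-a)$ has Lipschitz constant $n^{o(1)}$. Hence Lemma A.4 gives

$$\sum_s\mathbb P_2[1_B\{\hat\varepsilon(s)-\Delta M(s)\}^2]\lesssim n^{-3/4}.$$

Since $\sum_s(\Delta M)^2\le K$, replacing $(\hat z,\hat\varepsilon)$ by $(z_n,\Delta M)$ in the three covariance estimates costs $\lesssim n^{-3/8}$. The resulting averages have the stated means. By (i), they are uniformly within $\lesssim n^{-1/2}$ of them. ∎

From here on Assumption 4 also holds. With (A.2), it gives $c\nu\le\Gamma(\cdot,x)\le K\nu$ on each $[t_1,\tau]$.

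**Lemma A.6.** *For each direction $h$ and small $|\epsilon|$, the path $\theta_0+\epsilon h$ satisfies the monotonicity required by (2.1). Keeping fixed the laws of $(X,C)$ and of $T$ given $(X,T>\tau)$, the observed likelihood ratio is $1+\epsilon\sigma_h+O(\epsilon^2)$, uniformly. Moreover,*

$$E[\xi(t)\sigma_h]=J(t)h(t),\qquad|P\eta_n\sigma_h|\lesssim n^{-1/3}.$$

*Proof.* Let $H_\epsilon=\ell(x'(\theta_0+\epsilon h))$. On compact sets, the function

$$(\theta,h)\mapsto\ell(x'\theta+\epsilon x'h)-\ell(x'\theta)-\epsilon\ell'(x'\theta)x'h$$

has Lipschitz constant $O(\epsilon^2)$, and it vanishes at $h=0$. By (A.1), $q_h$ is bounded and

$$dH_\epsilon=dH+\{\epsilon q_h+O(\epsilon^2)\}\,d\Gamma.$$

This is a positive measure for small $|\epsilon|$. The corresponding hazard is $dA_\epsilon=\{1+\epsilon q_h+O(\epsilon^2)\}dA$, both at atoms and elsewhere.

For an exit at $Y\le\tau$, the likelihood ratio is therefore $1+\epsilon\{q_h(Y,X)-\dot H_h(Y-,X)\}+O(\epsilon^2)$. In all other cases it is $1-\epsilon\dot H_h(Y\wedge\tau,X)+O(\epsilon^2)$. In both cases the coefficient of $\epsilon$ is $\int_0^\tau q_h\,dM$.

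The isometry gives $E[\xi(t)\sigma_h]=E[X\,r(\tau,X)\dot H_h(t,X)]=J(t)h(t)$.

For the last claim, write $\dot H_h(ds,x)=\phi(s,x)\nu(ds)$. By the chain rule and (A.1), $\phi(s,\cdot)$ has uniformly bounded derivatives of each order on bounded sets. For $t\le u$,

$$P\Big[\sigma_h\int_0^tw^uf\,dM\Big]=\int_0^tP[R(s)w^uf\phi(s,X)]\,\nu(ds).$$

Apply (i) at each $s$, with a supremum over $\alpha$, and integrate. This replaces $P$ by $\mathbb P_1$ at a cost $\lesssim\sqrt{d/n_0}\lesssim n^{-1/3}$. By (A.3) and (A.4), the result is within $\lesssim n^{-2}$ of $\mathbb P_1[R(u)1_Bf\dot H_h(t,X)]$.

Use this for the two terms of $z_{jk}$. Up to errors $\lesssim n^{-1/3}$, they give $\varpi\rho_{jk}'h(u_j)$ and $\varpi\rho_{jk}'J_n^{-1}J_nh(u_j)$, which cancel. ∎

By Lemma A.3(b), for fixed $j$ and $k$, the entry $\eta_{n,jk}$ converges in $L^2(P)$, in probability, to

$$\eta_{jk}=\int_0^{u_j}f_kW^{u_j}dM-E[r(u_j,X)f_k\ell'(X'\theta_0(u_j))X']\,J(u_j)^{-1}\xi(u_j).$$

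**Lemma A.7.** *For almost every sequence $(u_j)$, the closed span of the $\eta_{jk}$ contains $\mathcal H\ominus\mathcal S$.*

*Proof.* Almost surely, every interval of positive $\nu$-mass, including every atom, contains some $u_j$. Let $\sigma=\int q\,dM\in\mathcal H$ be orthogonal to all $\eta_{jk}$. We must show that $\sigma\in\mathcal S$. Put

$$\Phi(t,x)=\int_0^tq\,d\Gamma,\qquad h(t)=J(t)^{-1}E[\xi(t)\sigma]=J(t)^{-1}E[X\,r(\tau,X)\Phi(t,X)].$$

By (A.1), (A.2) and the Cauchy–Schwarz inequality, the increments of $h$ on each $[t_1,\tau]$ have a $\nu$-density in $L^2(\nu)$. Define $\dot H_h$ on $\mathcal T$ as before.

Orthogonality reads

$$E\big[f_k\,r(u_j,X)\{\Phi(u_j,X)-\dot H_h(u_j,X)\}\big]=0.$$

The $f_k$ determine finite signed measures. So, for almost every $x$, we have $\Phi(u_j,x)=\dot H_h(u_j,x)$ for all $j$ with $r(u_j,x)>0$.

For $t\in\mathcal T$, let $t'=\sup\{u_j:u_j\le t\}$. Then $\nu(t',t]=0$, and either $t'$ is one of the $u_j$ or $\nu\{t'\}=0$. Both functions are locally absolutely continuous with respect to $\nu$. Hence

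$$\Phi(t,x)=\dot H_h(t,x)\quad\text{whenever }r(t,x)>0.\tag{A.8}$$

Call a function $\bar h(t)=\int_{[t_1,t]}\dot h\,d\nu$ with $\dot h\in L^2(\nu)$ a *weak direction*. The product rule gives $\|q_{\bar h}\|_{L^2(Q)}\le K\|\dot h\|_{L^2(\nu)}$. Truncating $\dot h$ thus shows that $\sigma_{\bar h}\in\mathcal S$.

If $\mathcal T$ has a least element, that point is an atom of $\nu$, and $h$ is a weak direction. Then (A.8) gives $\sigma=\sigma_h\in\mathcal S$.

Otherwise, fix $x_0\in\mathcal X$ and $t_1\in\mathcal T$, and put

$$\chi(t)=\min\Big\{1,\int_{(t_1,t]}\frac{F(ds|x_0)}{F(s|x_0)}\Big\}.$$

Then $\chi h$ is a weak direction. Assumption 4 gives

$$\chi(ds)\le K1\{\chi(s-)<1\}\,\Gamma(ds,x)/\Gamma([0,s],x).$$

By (A.8) and the product rule, $Q$-almost everywhere,

$$|q_{\chi h}-q|\le1\{\chi(s-)<1\}\Big(|q|+K\frac{|\Phi(s,x)|}{\Gamma([0,s],x)}\Big).\tag{A.9}$$

Since $r$ decreases in $s$, we have $\sqrt{r(s,x)}\,|\Phi(s,x)|\le\int_0^s|q|\sqrt r\,d\Gamma$. Hardy's inequality for an arbitrary finite measure (Klaassen and Wellner, 2021) states that

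$$\int\Big(\frac1{\Gamma[0,s]}\int_0^s\psi\,d\Gamma\Big)^2\Gamma(ds)\le4\int\psi^2d\Gamma.$$

So the expression in parentheses in (A.9) belongs to $L^2(Q)$.

The integral of $F(ds|x_0)/F(s|x_0)$ over every initial segment of $\mathcal T$ is at least one, and is therefore infinite. Hence the indicator in (A.9) tends to zero at each $s\in\mathcal T$ as $t_1\downarrow\inf\mathcal T$. Dominated convergence gives $\sigma_{\chi h}\to\sigma$, so $\sigma\in\mathcal S$. ∎

**Proof of Theorem 2.** By Lemma A.5 and the proof of Theorem 1, uniformly on $\mathcal T_0$,

$$\sqrt{n_2}\{\tilde\theta(t)-\theta_0(t)\}=J_n(\hat\theta(t))^{-1}\mathbb G\tilde\xi_n(t)+o_p(1).\tag{A.10}$$

Fix $t$ and one coordinate, and drop them from the notation. The corresponding row of $G_n$ minimizes $\|\xi_n-\gamma'\eta_n\|^2+|\gamma|^2/m$. By Lemma A.7, $\xi-\Pi\xi$ can be approximated by finite combinations of the $\eta_{jk}$. Comparing with their coefficient vectors gives $\|\tilde\xi_n\|\le\|\Pi\xi\|+o_p(1)$.

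Lemma A.6 and $|G_n|\lesssim1$ give $P\tilde\xi_n\sigma_h\to_pE\xi\sigma_h$ for every direction. Since $\|\tilde\xi_n\|$ is bounded, this extends to all of $\mathcal S$. In particular $P[\tilde\xi_n\Pi\xi]\to_p\|\Pi\xi\|^2$. Expanding the square now yields

$$\|\tilde\xi_n-\Pi\xi\|\to_p0.\tag{A.11}$$

This proves the pointwise expansion and finite-dimensional convergence.

For tightness, take $t'<t$ in $\mathcal T_0$. Put $\varrho=\nu(t',t]^{1/2}$, and let $\Upsilon$ be a coordinate of $\{G_n(t)-G_n(t')\}\eta_n$. Ridge regression is a contraction in $L^2$, so (A.2) gives

$$\|\Upsilon\|\le\|\xi_n(t)-\xi_n(t')\|\le K\varrho.$$

Also $\sup|\Upsilon|\lesssim\varrho$, uniformly in $t$ and $t'$. With probability tending to one, conditionally on $I_0\cup I_1$,

$$E(\mathbb G\Upsilon)^4\le3\|\Upsilon\|^4+\sup|\Upsilon|^2\,\|\Upsilon\|^2/n_2\le K\varrho^4.$$

The packing numbers of $\mathcal T_0$ in the semimetric $\varrho$ are $O(\epsilon^{-2})$. Theorem 2.2.4 of VW, with fourth moments, therefore shows that $\mathbb G\,G_n(\cdot)\eta_n$ is asymptotically equicontinuous. So is $\mathbb G\xi_n$, by the proof of Theorem 1. With (A.10), this proves weak convergence.

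By Lemma A.6, the submodels are differentiable in quadratic mean, their scores form a linear space, and

$$E[J(t)^{-1}\Pi\xi(t)\,\sigma_h]=h(t)=\partial_\epsilon(\theta_0+\epsilon h)(t).$$

Thus $J(t)^{-1}\Pi\xi(t)$ is the efficient influence function, and the variance formula follows from the Cauchy–Schwarz inequality. Le Cam's third lemma gives regularity. The convolution theorem (VW, Theorem 3.11.2) gives the rest of (b). None of the submodels changes the law of $(X,C)$. ∎

**Proof of Corollary 1.** Let $\psi_t(T,X)$ be the binary regression score at $t$, and $\mathcal I_0(t)$ its information matrix. Write $G_C$ for the distribution function of $C$. For continuous $G_C$, the influence function in DGS is $\mathcal I_0(t)^{-1}\zeta_t$, with

$$\zeta_t=\frac{\delta\,\psi_t(Y,X)}{1-G_C(Y)}+(1-\delta)\gamma_t(Y)-\int_0^Y\frac{\gamma_t\,dG_C}{1-G_C}$$

for a deterministic function $\gamma_t$. The last two terms have equal conditional means given $(T,X)$, so $E[\zeta_t\mid T,X]=\psi_t(T,X)$.

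Along $\theta_0+\epsilon h$, the mean of $\zeta_t$ is therefore $\epsilon\mathcal I_0(t)h(t)+O(\epsilon^2)$. By Lemma A.6, it is also $\epsilon E[\zeta_t\sigma_h]+O(\epsilon^2)$. Hence the projection of $\mathcal I_0(t)^{-1}\zeta_t$ on $\mathcal S$ is $J(t)^{-1}\Pi\xi(t)$, and the claim follows. ∎

**Proof of Theorem 3.** Given the data, $J_n(\hat\theta(\cdot))\mathbb Z_n^\circ$ is a centered Gaussian process. By Lemma A.5, its covariance differs from $P\tilde\xi_n(t)\tilde\xi_n(t')'$ by $o_p(1)$. By (A.11), the latter converges to $E[\Pi\xi(t)\Pi\xi(t')']$. When $\hat G$ is replaced by zero, Lemmas A.3(b) and A.5 give the limit $E[\xi(t)\xi(t')']$ without Assumption 4.

A ridge residual has no larger norm than its response. In either case, the increment over $(t',t]$ therefore has total variance at most $\hat v(t)-\hat v(t')$, where $\hat v=\operatorname{tr}\hat V$. The function $\hat v$ is nondecreasing and converges to $E|\xi(\cdot)|^2$, uniformly in probability. The Gaussian entropy bound (VW, Corollary 2.2.8) then gives conditional asymptotic equicontinuity in the semimetric $\|\xi(t)-\xi(t')\|$. Finally, $J_n(\hat\theta(\cdot))\to_pJ$ uniformly on $\mathcal T_0$. ∎
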